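# Limits of Multi-Stage Generalized Deferred Acceptance: Lower Bounds for Deterministic Strategyproof and Weakly Nonwasteful Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-sided matching with distributional constraints, the Multi-Stage Generalized Deferred Acceptance mechanism (MS-GDA) of Kimura et al. is strategyproof and weakly nonwasteful under all hereditary constraints. With the largest admissible stage size, it is also fair whenever the constraints are M♮-convex. Its polynomial running time rests on the assumption that the stage size can be computed efficiently. We show that no deterministic mechanism, staged or not, provides these three guarantees efficiently.

If the constraints are accessed through feasibility queries, $2^{\Omega(n)}$ queries are needed in a market with $n$ students and $\Theta(n)$ colleges. This matches exhaustive search up to the constant in the exponent. The bound holds for regional quotas with at most one additional quota, even if $n/220$ students may be objects of justified envy. If the constraints are given explicitly, as an arbitrary list of quotas or as a disjunction of arbitrarily many M♮-convex quota systems, a polynomial-time mechanism with the three guarantees would imply P = NP.

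## 1 Introduction

Many matching markets limit how students may be distributed over colleges, and two classes of such limits are central to the theory. Under hereditary M♮-convex constraints, such as nested regional quotas, the Generalized Deferred Acceptance mechanism (GDA) is strategyproof and fair (Kojima et al., 2018). Under general hereditary constraints, a fair and weakly nonwasteful matching still exists (Kamada and Kojima, 2017), but no strategyproof mechanism always selects one (Cho et al., 2022).

Kimura et al. (2023) bridge these classes. They point out that the Adaptive Deferred Acceptance mechanism of Goto et al. (2017) can be unfair even under M♮-convex constraints, and they propose MS-GDA. Each of its stages assigns $d$ students, where $d$ is chosen so that the remaining constraints are M♮-convex up to size $d$. With the largest such $d$, MS-GDA has three guarantees:

1. It is strategyproof under all hereditary constraints.
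2. It is weakly nonwasteful under all hereditary constraints.
3. It is fair whenever the constraints are M♮-convex.

Kimura et al. note that finding $d$ by enumeration is intractable. They give rules for choosing an admissible $d$ in two cases: M♮-convex constraints with additional linear inequalities, and disjunctions of M♮-convex conditions.

We ask whether any mechanism can provide the three guarantees efficiently. Hardness of computing the largest $d$ would not answer this, since another mechanism might never test convexity. It could, for example, run GDA and change course only on meeting an irregularity. We prove that the answer is negative for all deterministic mechanisms.

- **Feasibility queries (Theorem 1).** Suppose a mechanism is strategyproof and weakly nonwasteful under regional quotas with at most one additional quota. Suppose that, under the regional quotas alone, it makes at most $Q$ queries and at most $e<n/110$ students are objects of justified envy. Then, in a suitable market with $n$ students, $Q\ge 2^{(n-110e)/30}/n^2$.
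- **Explicit constraints (Theorems 2 and 3).** Unless P = NP, no polynomial-time mechanism has the three guarantees in either of the two cases above, when the number of inequalities or conditions is part of the input.

The closest earlier results are the impossibility theorems of Cho et al. (2022, 2024) for hereditary constraints. These require fairness under non-convex constraints as well, which makes the axioms inconsistent. Our requirements are consistent, and the obstacle is computational. More recently, Wakasugi et al. (2026) trade fairness against nonwastefulness without requiring strategyproofness, and Ehlers and Yenmez (2026) locate the incentive boundary of a cumulative offer mechanism under college-specific constraints. We know of no earlier computational lower bound for the three guarantees.

Several of our ingredients are known. Papadimitriou et al. (2008) and Dobzinski and Vondrák (2016) separate efficient algorithms from efficient truthful mechanisms in settings with money, and the latter also argue through menus. The rejection cycle in our gadget is familiar from Ergin (2002) and Kesten (2010). Gonczarowski et al. (2023) and Gonczarowski and Thomas (2024) show that one applicant can affect the deferred acceptance outcome in very complex ways. Hiding a single set from an oracle is a standard device (Jensen and Korte, 1982).

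The new step is a certificate that applies to every strategyproof and weakly nonwasteful mechanism. One student's assignments in $O(n^2)$ runs can prove that exponentially many vectors are feasible, and fairness forces the mechanism to supply such a proof.

## 2 Model

We use the model of Kimura et al. (2023), with every student acceptable to every college.

- There are $n$ students and $m$ colleges. Each college has a strict priority order over the students.
- Each student reports a *list* of her acceptable colleges, best first.
- A *matching* $Y$ assigns each student to at most one college on her list. The vector $\nu(Y)\in\mathbf Z_+^m$ counts the students at each college.
- The constraints are a set $F\subseteq\mathbf Z_+^m$, and $Y$ is *feasible* if $\nu(Y)\in F$.

Let $e_c$ be the unit vector of college $c$, and let $e_0=0$. For a set $T$ of colleges, write $\nu(T)=\sum_{c\in T}\nu_c$. A *quota* is an inequality $\nu(T)\le q$.

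**Definition 1 (heredity and M♮-convexity).** $F$ is *hereditary* if it contains $0$ and is closed downward. It is *M♮-convex* if, whenever $\nu,\nu'\in F$ and $\nu_c>\nu'_c$, there is $c'\in\{0\}\cup\{c'':\nu_{c''}<\nu'_{c''}\}$ with $\nu-e_c+e_{c'}\in F$ and $\nu'+e_c-e_{c'}\in F$.

Quotas on sets that are pairwise disjoint or nested define a hereditary M♮-convex set (Kojima et al., 2018).

A student *desires* a college if she prefers it to her assignment.

**Definition 2 (fairness).** A student is *envied* if someone desires her college and has higher priority there. In that case we say that the latter student *envies* her. A matching is *fair* if nobody is envied.

**Definition 3 (weak nonwastefulness).** A student *strongly claims* $c$ in $Y$ if she desires $c$ and $\nu(Y)+e_c\in F$. A matching is *weakly nonwasteful* if there is no strong claim.

**Definition 4 (strategyproofness).** A mechanism is *strategyproof* if no student can obtain a better assignment by misreporting, whatever the others report.

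All mechanisms in this paper are deterministic and return feasible matchings.

Given the other students' lists, the *menu* of a student is the set of colleges that she can obtain by some report. Strategyproofness immediately gives the taxation principle (Hammond, 1979): she receives the first college on her list that is in her menu, and is unmatched if there is none. In particular, one run with the list $(c)$ decides whether $c$ is in her menu.

All our constructions are based on the following market.

**Example 1.** There are $k$ *gadgets* and $r$ students called *visitors*. Gadget $j$ consists of two students $u_j,v_j$, a college $x_j$, and a region $R_j$ of three further colleges. The priorities satisfy
$$
v_j\succ\text{visitors}\succ u_j\ \text{ at }x_j,
\qquad
u_j\succ v_j\succ\text{visitors}\ \text{ at each college of }R_j,
$$
and are otherwise arbitrary. The constraints $F_0$ allow at most one student in each region $R_j$ and at most one at each other college. Thus $F_0$ is M♮-convex.

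An *orientation* of gadget $j$ is one of the six ways to name the colleges of $R_j$ as $a_j,b_j,c_j$. In an *oriented* gadget the lists are
$$
u_j:(x_j,a_j),\qquad v_j:(b_j,x_j).
$$
In an *open* gadget they are $u_j:(x_j,R_j)$ and $v_j:(R_j,x_j)$. A set inside a list stands for its elements in a fixed order.

The gadget is meant to act as a switch. Left alone, $u_j$ takes $x_j$ and $v_j$ takes $b_j$. A visitor who applies to $x_j$ pushes $u_j$ to $a_j$. If this displaces $v_j$ from the region, then $v_j$ takes $x_j$ from the visitor. The visitor gains nothing, but the occupied seat has moved from $b_j$ to $a_j$.

## 3 Existing Mechanisms

Let $Y$ be the matching fixed so far. MS-GDA chooses $d\ge1$ such that
$$
\Bigl\{\nu\in\mathbf Z_+^m:\ \nu+\nu(Y)\in F,\ \sum_c\nu_c\le d\Bigr\}
$$
is M♮-convex. It then assigns the next $d$ students of a master-list by GDA under these constraints. Kimura et al. (2023) prove that it is strategyproof and weakly nonwasteful for every hereditary $F$.

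If $F$ is M♮-convex, then $d=n$ is admissible in the first stage, and the outcome is fair. Querying all vectors with coordinate sum at most $n$ suffices to choose the largest $d$ in every stage. Hence the three guarantees can be obtained with at most $\binom{m+n}{n}\le2^{m+n}$ queries.

If any one guarantee is dropped, polynomial time suffices, given efficient feasibility tests.

| Mechanism | Strategyproof | Weakly nonwasteful | Fair if $F$ is M♮-convex | Polynomial time |
|---|---|---|---|---|
| Cutoff algorithm (Aziz et al., 2024) | no | yes | yes | yes |
| Artificial Cap Deferred Acceptance (Goto et al., 2017) | yes | no | yes | yes |
| Serial Dictatorship (Goto et al., 2017) | yes | yes | no | yes |
| MS-GDA with exhaustive search | yes | yes | yes | no |

## 4 New Lower Bound: Feasibility Queries

We use three lemmas to prove Theorem 1. Fix a visitor $\ell$ in Example 1. A *profile* $P$ gives the lists of everyone except $\ell$. Her menu at $P$ is $\mathcal M(P)$, and $(A,P)$ denotes the input in which she reports $A$.

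Gadget $j$ is *private* if nobody except $u_j$, $v_j$ and $\ell$ lists its colleges. We use privacy only to conclude that nobody else is assigned there. If gadget $j$ is oriented in $P$, let $P^j$ be the profile obtained by shortening the list of $u_j$ to $(x_j)$.

For a set $J=\{j_1<j_2<\cdots\}$ of oriented gadgets, let
$$
A_J=(c_{j_1},x_{j_1},c_{j_2},x_{j_2},\ldots).
$$

**Definition 5 (certificate).** Let $J$ be a set of gadgets that are private and oriented in $P$. The pair $(P,J)$ is a *certificate* if:

- (C1) no entry of $A_J$ is in $\mathcal M(P)$;
- (C2) for each $j\in J$, the first entry of $A_J$ that is in $\mathcal M(P^j)$ is $x_j$.

These conditions can be checked in $2|J|(|J|+1)$ runs, in each of which $\ell$ lists one college.

A *word* on $J$ is an element $y\in\prod_{j\in J}R_j$. A vector or matching *spells* $y$ if every $y_j$ is occupied. A vector in $F_0$ spells at most one word on $J$. A *code* is a set $K$ of words, possibly empty, any two of which differ in at least two coordinates. Let $F_0[K]$ consist of the vectors in $F_0$ that spell no word of $K$. This set is hereditary when $J\ne\emptyset$.

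The first lemma shows that a certificate lets $\ell$ set all the switches. It does not assume fairness.

**Lemma 1.** *Let $K$ be a code on $J\neq\emptyset$. Suppose that, under $F_0[K]$, a mechanism is strategyproof and weakly nonwasteful and $(P,J)$ is a certificate. Then for every $y\in\prod_{j\in J}\{a_j,b_j\}$ there is a sublist $A$ of $A_J$ such that the outcome at $(A,P)$ spells $y$. In particular, $y\notin K$.*

*Proof.* Let $j\in J$. A student can always be added to an empty $x_j$, so $x_j$ is occupied whenever it is desired.

If $R_j$ is empty, at most one of its colleges would complete a word of $K$, because $K$ is a code. Moreover, $v_j$ then desires $b_j$. Hence, at $P$ and at $P^j$, the region $R_j$ is occupied whenever $\ell$ desires $c_j$.

Obtain $A$ from $A_J$ by deleting $x_j$ for every $j$ with $y_j=b_j$. By (C1), $\ell$ is unmatched at $(A,P)$. So each $R_j$ with $j\in J$ is occupied there, either by $u_j$ at $a_j$ or by $v_j$ at $b_j$.

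Suppose $y_j=a_j$. By (C2), $\ell$ receives $x_j$ at $(A,P^j)$. Thus $x_j$ is not in the menu of $u_j$, and $u_j$ does not receive it at $(A,P)$. Since $\ell$ desires $x_j$ there, it is occupied by $v_j$. Therefore $u_j$ is at $a_j$.

Suppose $y_j=b_j$. By (C2), at $(A,P^j)$ the visitor receives neither $c_j$ nor an earlier entry. So she desires $c_j$ and is not assigned to gadget $j$. Hence $R_j$ is occupied by $v_j$, and then $x_j$ is occupied by $u_j$. Thus $x_j$ is in the menu of $u_j$, who also receives it at $(A,P)$. Therefore $v_j$ is at $b_j$. ∎

We next show that fairness produces certificates. Fairness does not say how to choose between applicants to different colleges of a region, and a mechanism may base that choice on the entire input. The orientations must therefore be adapted to the mechanism.

An oriented gadget $j$ is *good* at $P$ if
$$
x_j,c_j\notin\mathcal M(P)\quad\text{and}\quad c_j\notin\mathcal M(P^j).
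$$
The *tests* of a gadget are the following 16 triples of lists. We omit the index $j$, and $(a,b,c)$ ranges over the orientations.

| Type | $u$ | $v$ | visitor | Number |
|---|---|---|---|---|
| T1 | $(x,R)$ | $(R,x)$ | $(x)$ | 1 |
| T2 | $(x)$ | $(R\setminus\{a\},x)$ | $(R\setminus\{a\})$ | 3 |
| T3 | $(x,a)$ | $(b,x)$ | $(x)$ | 6 |
| T4 | $(x,a)$ | $(b,x)$ | $(c)$ | 6 |

**Lemma 2.** *Let a mechanism be strategyproof and weakly nonwasteful under $F_0$. Fix the lists of everyone except $u_j,v_j,\ell$ so that gadget $j$ is private. If no student assigned to gadget $j$ is envied in any of its 16 tests, then some orientation makes it good.*

*Proof.* Consider T1. College $x$ is occupied, since otherwise $\ell$ strongly claims it. Its occupant is not $u$, whom $\ell$ would envy. Region $R$ is occupied, since otherwise $v$ has a strong claim. Its occupant is not $v$, since $u$ would be unmatched and envy her. So $u$ receives some $a\in R$.

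By strategyproofness, $u$ still receives $a$ after shortening her list to $(x,a)$. It follows that:

(∗) When $u$ reports $(x,a)$ and $\ell$ reports $(x)$, the menu of $v$ contains no college of $R$.

Consider T2 for this $a$. Region $R$ is occupied, and not by $\ell$, whom $v$ would envy. So $v$ receives some $b\ne a$. Let $c$ be the third college, and let $P$ be the profile with orientation $(a,b,c)$. After shortening her list to $(b,x)$, student $v$ still receives $b$, and $\ell$ is unmatched. Hence $c\notin\mathcal M(P^j)$.

In T3 for this orientation, $v$ is outside $R$ by (∗). If $\ell$ received $x$, then $v$ would envy her. Hence $x\notin\mathcal M(P)$.

Finally, $\ell$ is unmatched at $((c),P^j)$. Weak nonwastefulness then gives $b$ to $v$ and $x$ to $u$. By strategyproofness, $u$ also receives $x$ in T4. If $\ell$ received $c$ there, then $v$ would be unmatched and envy $u$. Hence $c\notin\mathcal M(P)$. ∎

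**Lemma 3.** *Let a mechanism be strategyproof and weakly nonwasteful under $F_0$. Let $G$ be a set of private gadgets that are good at $P$. If at most $e$ students are envied at $(A_G,P)$, then $(P,J)$ is a certificate for some $J\subseteq G$ with $|J|\ge|G|-e$.*

*Proof.* By goodness, $\ell$ is unmatched at $(A_G,P)$. She envies every $u_j$ with $j\in G$ who receives $x_j$. Let $J$ consist of the other indices in $G$. Then $|J|\ge|G|-e$, and (C1) holds.

Let $j\in J$. By strategyproofness, $u_j$ is unmatched at $(A_G,P^j)$. By goodness, $\ell$ does not receive $c_j$ there, so weak nonwastefulness gives $b_j$ to $v_j$. College $x_j$ is desired by $u_j$, so it must be occupied by $\ell$. Thus $x_j$ is the first entry of $A_G$ in $\mathcal M(P^j)$, which implies (C2). ∎

In the following theorem, the mechanism learns about $F$ only by asking whether vectors belong to it. It may be designed for this particular market, and its other computation is unrestricted.

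**Theorem 1.** *Consider Example 1 with $k=2r$, so that $n=5r$ and $m=8r$. Let a deterministic query mechanism be strategyproof and weakly nonwasteful under $F_0$ and under every constraint obtained by adding one quota to $F_0$. Suppose that on every input under $F_0$ it makes at most $Q$ queries and leaves at most $e<n/110$ students envied. Then*
$$
Q\ \ge\ \frac{2^{(n-110e)/30}}{n^2}.
$$

*Proof.* We first find a large certificate under $F_0$. Send the $r$ visitors to distinct gadgets uniformly at random. Independently, give each visited gadget and its visitor a uniformly random test, and give each other gadget a uniformly random orientation.

At most $e$ gadgets have an envied student assigned to them. So for some visitor $\ell$, this happens to her gadget with probability at most $e/r$.

The same random input can be drawn in two steps. First place the other $r-1$ visitors, choose their tests, and randomly orient the remaining $r+1$ gadgets. This gives a profile $P$ in which these $r+1$ gadgets are private. Then choose one of them, $j$, uniformly, and give $u_j,v_j,\ell$ the lists of a random test.

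Call $j$ *spoiled* if at least one of its 16 tests leaves an envied student in it. The probability that $j$ is spoiled is at most $16e/r$. Being spoiled does not depend on the orientation of $j$ in $P$. By Lemma 2, an unspoiled gadget is good with probability at least $1/6$ over its own orientation.

The expected number of good gadgets among the $r+1$ is therefore at least
$$
\frac{r+1}{6}\Bigl(1-\frac{16e}{r}\Bigr)\ \ge\ \frac{r-16e}{6}.
$$
Fix a profile $P$ with at least this many. Lemma 3 gives a certificate $(P,J)$ with
$$
r+1\ \ge\ |J|\ \ge\ \frac{r-22e}{6}=\frac{n-110e}{30}>0.
$$

Checking this certificate takes at most $2(r+1)(r+2)\le n^2$ runs. Suppose that some $y\in\prod_{j\in J}\{a_j,b_j\}$ is spelled by no vector of $F_0$ queried in these runs. Add to $F_0$ the quota
$$
\sum_{j\in J}\nu_{y_j}\le|J|-1.
$$
The resulting constraints are $F_0[\{y\}]$. Every query in these runs has the same answer as before, so $(P,J)$ is still a certificate. This contradicts Lemma 1.

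Each of the $2^{|J|}$ words is thus spelled by a queried vector of $F_0$, and these vectors are distinct. Hence $n^2Q\ge2^{|J|}$. ∎

In particular, $e\le n/220$ gives $Q\ge2^{n/60}/n^2$. Together with Section 3, this shows that the three guarantees have query complexity $2^{\Theta(n)}$ when $m=8n/5$. The constraints used here have the same form as the running example of Kimura et al.: regional quotas, and one quota on the non-rural colleges.

## 5 Hardness for Explicit Constraints

We now give the mechanism a full description of $F$, on which its behavior may depend arbitrarily. To encode a Boolean formula, we need a certificate that contains all gadgets, not just a subset chosen by the mechanism.

### 5.1 Finding a full certificate

Take Example 1 with a single visitor $\ell$, and extend it as follows.

- Each $R_j$ and each $\{x_j\}$ gets a *guard*, a new student with the highest priority at those colleges.
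- Each guard has a new college as her *home*, where $\ell$ has the highest priority. A guard always lists her home and then the colleges that she guards. Only she and $\ell$ ever list her home.
- There is one more college $z$, where $\ell$ has the lowest priority. It is used only in Section 5.3.

Each new college has quota one in $F_0$. Any further constraints will involve only $W=\bigcup_jR_j$. The following facts then hold for every weakly nonwasteful mechanism.

- (G1) If $\ell$ is not assigned to a home, every guard is at home.
- (G2) If the mechanism is also fair, every home is in the menu of $\ell$. When she takes a guard's home, nobody but that guard is assigned to the guarded colleges.

For (G1), a guard would strongly claim her empty home. For (G2), a home listed alone by $\ell$ must be occupied, and by fairness she is the occupant. The displaced guard either fills the single guarded seat, or is unmatched and would envy anyone who fills it.

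In Lemmas 1–3 the visitor lists no home. By (G1), these lemmas remain valid with the guards ignored in the definition of privacy.

Call a profile *regular* if, for every $j$, students $u_j$ and $v_j$ list only colleges in $R_j\cup\{x_j\}$, student $u_j$ lists $x_j$ first, and student $v_j$ lists a college of $R_j$ first.

**Lemma 4.** *Let a mechanism be strategyproof, weakly nonwasteful and fair under $F_0$. Let $P$ be regular with gadget $j$ open, and obtain $P'$ by orienting that gadget. If $w$ is a college of another gadget and $w\notin\mathcal M(P)$, then $w\notin\mathcal M(P')$.*

*Proof.* We omit the index $j$. Obtain $P''$ from $P$ by changing only the list of $v$, to $(b,x)$.

Let $\ell$ list $w$ and then the home of the guard of $x$. At $P$ she takes that home, so neither $u$ nor $v$ receives $x$. Student $v$ is not in $R$, since $u$ would be unmatched and envy her. So $v$ is unmatched at $P$, and by strategyproofness also at $P''$. If $\ell$ received $w$ at $P''$, the guards would be at home and only $u$ could be assigned to the gadget. Then $v$ would strongly claim $x$ or $b$. Hence $w\notin\mathcal M(P'')$.

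Now let $\ell$ list $w$ and then the home of the guard of $R$. At $P''$ she takes that home, so neither $u$ nor $v$ is in $R$. Student $u$ does not receive $x$, since $v$ would envy her. So $u$ is unmatched at $P''$, and by strategyproofness also at $P'$. If $\ell$ received $w$ at $P'$, only $v$ could be assigned to the gadget, and $u$ would strongly claim $x$ or $a$. Hence $w\notin\mathcal M(P')$. ∎

The following procedure uses $O(k^2)$ runs of the mechanism.

> **Procedure CERTIFY**
> 1. Start with the profile $P$ in which every gadget is open.
> 2. For $j=1,\ldots,k$, try the six orientations of gadget $j$ and keep one that makes it good. If there is none, fail.
> 3. Succeed if $(P,\{1,\ldots,k\})$ is a certificate. Otherwise, fail.

**Lemma 5.** *CERTIFY succeeds if the mechanism is strategyproof, weakly nonwasteful and fair under $F_0$. It suffices that these properties hold on regular profiles.*

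*Proof.* Lemma 2 supplies a good orientation at each step. Lemma 4, applied to the current $P$ and to $P^i$, shows that each earlier gadget $i$ stays good. Lemma 3 with $e=0$ then gives the certificate. The proofs of these lemmas only compare outcomes at regular profiles. ∎

We also need an encoding that works for any choice of orientations. A *box* is a product $\prod_{j=1}^kB_j$ of nonempty sets $B_j\subseteq R_j$.

**Lemma 6.** *Let $\Phi$ be a 3-CNF formula with $N$ variables, and let $k=6N$. There are a code $K_\Phi$ on $\{1,\ldots,k\}$ and a family $\mathcal T$ of subsets of $W$ such that:*

1. *$\mathcal T$ is computable in polynomial time, and a word is in $K_\Phi$ exactly when it contains a college from every $T\in\mathcal T$.*
2. *If $\Phi$ is unsatisfiable, then $K_\Phi=\emptyset$.*
3. *If $\Phi$ is satisfiable, then $K_\Phi$ meets every box in which at most one $B_j$ is a singleton.*

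*Proof.* Identify each $R_j$ with $\mathbf Z/3\mathbf Z$, and give each variable two triples of coordinates. A word sets a variable to true if the sum of its first triple is nonzero. Put a word in $K_\Phi$ if the two triples of each variable have equal sums and the resulting assignment satisfies every clause.

Changing one coordinate breaks an equality, so $K_\Phi$ is a code. Property 2 is immediate.

Each condition involves a set $I$ of at most nine coordinates. For every pattern $\pi$ on $I$ that violates the condition, put $\bigcup_{j\in I}(R_j\setminus\{\pi_j\})$ in $\mathcal T$. A word meets this set exactly when it differs from $\pi$ on $I$. This gives Property 1.

If $B,B'\subseteq\mathbf Z/3\mathbf Z$ have at least two elements each, then $B$ meets $\beta-B'$ for every $\beta$. So within a box as in Property 3, each triple can be given any sum. Choose the sums according to a satisfying assignment. ∎

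### 5.2 Disjunctions of M♮-convex conditions

**Theorem 2.** *Let constraints be given as a union of any number of sets, each defined by quotas on disjoint sets of colleges. Unless P = NP, no deterministic polynomial-time mechanism is strategyproof and weakly nonwasteful for all such constraints and fair whenever the union is M♮-convex.*

*Proof.* Given $\Phi$, let
$$
F=\bigcup_{T\in\mathcal T\cup\{R_1,\ldots,R_k\}}\{\nu\in F_0:\nu(T)=0\}.
$$
Each member of the union is defined by quotas on disjoint sets. A vector of $F_0$ is outside $F$ exactly when it occupies every region and its word meets every set in $\mathcal T$. Thus $F=F_0[K_\Phi]$.

Suppose that such a mechanism exists, and run CERTIFY with it. If $\Phi$ is unsatisfiable, then $F=F_0$ and the procedure succeeds by Lemma 5. Conversely, if it succeeds, Lemma 1 shows that $K_\Phi$ misses $\prod_j\{a_j,b_j\}$. Then $\Phi$ is unsatisfiable by Lemma 6. This decides 3-SAT in polynomial time. ∎

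### 5.3 Lists of quotas

For a list of quotas, it is easy to check whether all words in a box are feasible. We therefore make the mechanism certify that they are all infeasible. This requires a student who keeps desiring a seat while the other gadgets switch freely.

Let
$$
F_1=\{\nu\in F_0:\nu(W)\le k-1\},
$$
which is M♮-convex. One region must now stay empty. The next lemma shows that some seat always loses this competition.

**Lemma 7.** *Let a mechanism be strategyproof, weakly nonwasteful and fair under $F_1$. There are an index $h$ and a college $p\in R_h$ with the following property. If $P$ is obtained from any regular profile by giving $v_h$ the list $(p,z)$, then $z\notin\mathcal M(P)$.*

*Proof.* In this proof, $u_j$ and $v_j$ list only colleges in $R_j\cup\{x_j,z\}$. Given a word $y$ on $\{1,\ldots,k\}$, call $x_j$ the *target* of $u_j$, and $y_j$ the target of $v_j$. A student's *short list* is her target followed by $z$.

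Let $\mathcal P(y,h)$ be the set of profiles in which:

- $v_h$ reports $(y_h)$;
- every $u_j$ lists $x_j$ first;
- every $v_j$ with $j\ne h$ lists $y_j$, with only colleges of $R_j$ ahead of it.

Let $E(y,h)\in\mathcal P(y,h)$ be the profile in which all $u_j$ and $v_j$ other than $v_h$ report their short lists. Call $h$ *weak in $y$* if $z\in\mathcal M(E(y,h))$.

*Step 1: Every word has a weak index.* Let all $u_j$ and $v_j$ report their short lists, and let $\ell$ report $(z)$. Since $\nu(W)\le k-1$, some $v_h$ misses her target. By strategyproofness, she is unmatched at $((z),E(y,h))$, so $R_h$ is empty there. Weak nonwastefulness forces the other $k-1$ regions to be occupied, necessarily by the students $v_j$. It also gives every $u_j$ her target. Hence it gives $z$ to $\ell$.

*Step 2: If $h$ is weak in $y$, then $z\in\mathcal M(P)$ for all $P\in\mathcal P(y,h)$.* Suppose not, and pass from $E(y,h)$ to a counterexample one list at a time. We obtain $P',P\in\mathcal P(y,h)$ with $z\in\mathcal M(P')\setminus\mathcal M(P)$. They differ only in the list of one student $s\ne v_h$, who reports her short list in $P'$.

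Let $\ell$ list $z$ and then the home of the guard of the target of $s$. At $P$ she takes that home. By (G2), $s$ receives neither her target nor anything ahead of it, so the target is not in her menu. At $P'$ the visitor takes $z$. Then $s$ is unmatched and envies her, a contradiction.

*Step 3: If $h$ is weak in $y$, then $v_h$ is unmatched at $((z),P)$ for all $P\in\mathcal P(y,h)$.* Let $j\ne h$. If $v_j$ switches to her short list, then $\ell$ receives $z$ by Step 2, so fairness gives $y_j$ to $v_j$. By strategyproofness, $v_j$ is assigned within $R_j$ at $((z),P)$. Thus the $k-1$ regions other than $R_h$ are occupied, and $v_h$ is unmatched.

*Step 4: A box covers at most one index.* Here a box $\prod_jB_j$ *covers* $h$ if, for every $p\in B_h$, it contains a word $y$ with $y_h=p$ in which $h$ is weak.

Let every $u_j$ report $(x_j)$, every $v_j$ report $(B_j)$, and $\ell$ report $(z)$. If $h$ is covered, Step 3 shows that no college of $B_h$ is in the menu of $v_h$. So she is unmatched and $R_h$ is empty. If a second region were also empty, she would have a strong claim.

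Applying Step 4 to a single word shows that each word $y$ has a unique weak index $\omega(y)$. Applying it to a box of two words gives:

(∗∗) If $y$ and $y'$ differ only in coordinate $i$ and $\omega(y)\ne\omega(y')$, then $i\in\{\omega(y),\omega(y')\}$.

*Step 5: There are $h$ and $p\in R_h$ such that $\omega(y)=h$ whenever $y_h=p$.* Suppose not. Given $y$, put $h=\omega(y)$. Among the words $y'$ with $y'_h=y_h$ and $\omega(y')\ne h$, choose one that differs from $y$ in the fewest coordinates.

Let $i$ be any of these coordinates. By minimality, resetting $y'_i$ to $y_i$ gives a word with weak index $h$. Since $i\ne h$, (∗∗) gives $i=\omega(y')$. So $y'$ differs from $y$ only in coordinate $\omega(y')$.

Repeating the move $y\to y'$ eventually produces a cycle. Each move changes the coordinate that is weak in the new word, and consecutive moves change different coordinates. If a coordinate changes along the cycle, each of its values on the cycle is entered by some move. The smallest box containing the cycle therefore covers at least two indices, contradicting Step 4.

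*Step 6: Conclusion.* Take $h$ and $p$ from Step 5, and any regular profile. Let $y_h=p$, and for $j\ne h$ let $y_j$ be the first choice of $v_j$. By Step 3, $p$ is not in the menu of $v_h$ when $\ell$ reports $(z)$. If $v_h$ reported $(p,z)$ and $\ell$ received $z$, then $v_h$ would be unmatched and envy her. Hence $z\notin\mathcal M(P)$. ∎

**Theorem 3.** *Let constraints be given as a list of any number of quotas. Unless P = NP, no deterministic polynomial-time mechanism is strategyproof and weakly nonwasteful for all such constraints and fair whenever they define an M♮-convex set.*

*Proof.* Given $\Phi$, obtain $F$ by adding to $F_0$ the quotas
$$
\nu(W\setminus T)\le k-1\qquad(T\in\mathcal T).
$$
A vector of $F_0$ with an empty region satisfies all of them. A vector of $F_0$ that occupies every region satisfies them exactly when its word is in $K_\Phi$. In particular, $F=F_1$ if $\Phi$ is unsatisfiable.

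Suppose that such a mechanism exists. For each $h$ and $p\in R_h$, define a *residual mechanism* on the market without gadget $h$, its guards, their homes and $z$. It adds the lists $u_h:(x_h)$ and $v_h:(p,z)$ and those of the two guards, puts $z$ at the top of the list of $\ell$, and runs the original mechanism under $F$.

Call a regular profile of the residual market *blocked* if, once these lists are added, $z$ is not in the original menu of $\ell$. This can be checked in one run. At a blocked profile, the following hold for every residual list of $\ell$.

- Putting $z$ first does not change her assignment, so she receives the first college on her residual list that is in her menu.
- She desires $z$. By weak nonwastefulness, $z$ is occupied by $v_h$, and so $R_h$ is empty.
- The added quotas then obstruct no claim in the residual market. Hence the residual outcome is weakly nonwasteful under $F_0$.

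Strategyproofness for the other students is inherited from the original mechanism, and so is fairness when it holds.

For each of the $3k$ pairs $(h,p)$, run CERTIFY with the residual mechanism. *Accept* if, for some pair, it succeeds with a profile $P$ such that $P$ and all $P^j$ with $j\ne h$ are blocked.

If $\Phi$ is unsatisfiable, the mechanism is fair under $F=F_1$. For the pair from Lemma 7, every regular profile is blocked. By Lemma 5, we accept.

Conversely, suppose that we accept with $h$, $p$ and $P$. The proof of Lemma 1 uses only the profiles $P$ and $P^j$, so it applies to the residual mechanism with $K=\emptyset$. Hence every $y\in\prod_{j\ne h}\{a_j,b_j\}$ is spelled by an outcome at $P$. In this outcome $R_h$ is empty, while $v_h$ is at $z$ and desires $p$.

By weak nonwastefulness under $F$, adding a student to $p$ is infeasible. So the word that extends $y$ by $p$ is not in $K_\Phi$. Thus $K_\Phi$ misses a box with only one singleton side, and $\Phi$ is unsatisfiable by Lemma 6. This decides 3-SAT in polynomial time. ∎

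## 6 Conclusions and Future Works

The cost of choosing the largest stage size in MS-GDA cannot be avoided by designing a different deterministic mechanism. In the worst case, strategyproofness and weak nonwastefulness under hereditary constraints, together with fairness under M♮-convex constraints, require exponentially many feasibility queries. This remains true when a small constant fraction of the students may be envied. For explicit quota lists and for explicit disjunctions, the same guarantees with exact fairness cannot be obtained in polynomial time unless P = NP.

We do not know whether the approximate bound in Theorem 1 extends to randomized mechanisms. Our proofs also use weak nonwastefulness under non-convex constraints. It is open whether an efficient mechanism exists when weak nonwastefulness, like fairness, is required only under M♮-convex constraints.
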